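# Noisy Sorting against a Helpful Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

In noisy sorting, each pair of $n$ items is compared once, and each outcome is correct with probability $1/2+\lambda$. In the *semi-random* model, an adversary then inspects the outcomes and corrects any wrong ones it chooses. This help is known to leave the optimal average rank error, $\Theta(\lambda^{-2})$, unchanged.

We show that it increases the largest rank error polynomially, and we determine the whole distribution of errors up to logarithmic factors. For $\lambda^{-2}\le D\le\min\{n,\lambda^{-3}\}$, the adversary can force every estimator to misplace a fraction of about $(\lambda^2D)^{-3}$ of the items by about $D$ positions. One polynomial-time algorithm matches this for all $D$ at once and misplaces no item by more than $O(\lambda^{-3}\log n)$. This gives the minimax rate in every $\ell_p$ norm, with a transition at $p=3$. The loss is caused by adaptivity. If each pair has an arbitrary success probability of at least $1/2+\lambda$, fixed in advance, we achieve maximum error $(\lambda^{-2}\log n)^{1+o(1)}$.

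## 1 Introduction

Ranking from pairwise comparisons is a basic task in preference learning. Often a comparison cannot usefully be repeated: a match is played once, and a fixed judge gives the same verdict each time. The noisy sorting model of Braverman and Mossel [BM08] describes this situation. Every pair has one outcome, which agrees with the true order with probability $1/2+\lambda$. Exact recovery is impossible, so one tries to minimize the *dislocation* of each item, the distance between its reported and true ranks.

Real comparisons are not all equally noisy, and an algorithm should not depend on their being so. A standard test of such robustness is the semi-random model [BS95, FK01], in which an adversary may change the data, but only in favor of the truth.

Mao, Weed and Rigollet [MWR18] proved that the minimax average dislocation is $\Theta(\lambda^{-2})$ when $n\ge\lambda^{-2}$. They observed that their proof survives a helpful adversary. They took this to indicate that rates in noisy sorting do not degrade under such an adversary, unlike those in community detection [MPW16].

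An average, however, says little about any particular item. The maximum dislocation has been a standard objective since [BM08], and algorithms that use noisy sorting as a subroutine, such as [REGS26], depend on it. It is $\Theta(\log n)$ for constant $\lambda$. To our knowledge, its dependence on $\lambda$ in the semi-random model has not been determined. We therefore ask:

*"Can correcting wrong comparisons make individual items harder to rank? If so, how many items can be affected, and by how much?"*

The estimator of [MWR18] is computationally prohibitive, and the algorithm of [BM09] takes time $n^{O(\lambda^{-3-\varepsilon})}$. This leads to a second question:

*"Can the optimal semi-random guarantees be attained in time polynomial in $n$, for every $\lambda$?"*

We answer both questions up to logarithmic factors.

### 1.1 Problem Setup and Contributions

Let $\pi$ be an unknown bijection from $n$ items to $[n]$. The input is a skew-symmetric matrix $Y$ with off-diagonal entries $\pm1$, where $Y_{xy}=1$ reports that $\pi(x)>\pi(y)$. The margin $\lambda\in(0,1/2]$ is known.

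**Noise models.** In the *semi-random model*, each pair first receives an independent outcome that is correct with probability $1/2+\lambda$. A possibly randomized adversary sees $\pi$ and all outcomes, and corrects any subset of the wrong ones. The result is $Y$.

In the *oblivious model*, the outcomes are independent, and each pair has its own unknown probability, at least $1/2+\lambda$, of being correct. This is the general class of [MWR18] with every pair observed. It is the special case in which the adversary corrects each wrong outcome independently, with a probability fixed in advance.

**Loss.** The dislocation of $x$ in an output ranking $\sigma$ is $|\sigma(x)-\pi(x)|$. For $1\le p<\infty$, let
$$\mathrm{dis}_p(\sigma)=\Big(\frac1n\sum_x|\sigma(x)-\pi(x)|^p\Big)^{1/p},$$
and let $\mathrm{dis}_\infty(\sigma)$ be the maximum dislocation. A tilde, as in $\tilde\Theta$, hides factors polylogarithmic in $n$.

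**Our Results.** For this summary, assume $n\ge\lambda^{-3}$ and that $\lambda$ is below a small constant.

- In the semi-random model, the optimal maximum dislocation is $\tilde\Theta(\lambda^{-3})$. The lower bound is information-theoretic, and the upper bound is attained in polynomial time.
- The same algorithm is optimal, up to logarithmic factors, in every $\ell_p$ norm. The minimax value of $\mathrm{dis}_p$ is $\tilde\Theta(\lambda^{-2})$ for $p\le3$ and $\tilde\Theta(\lambda^{-3+3/p})$ for $p\ge3$.
- In the oblivious model, maximum dislocation $(\lambda^{-2}\log n)^{1+o(1)}$ is attainable in polynomial time.

The theorems also cover smaller $n$. For example, at $\lambda=n^{-0.35}$ every item can be placed within $n^{0.7+o(1)}$ of its rank in the oblivious model, while a helpful adversary can force an error of $\Omega(n)$.

| | Setting | Average dislocation | Maximum dislocation | Time |
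|---|---|---|---|---|
| [BM08, BM09] | constant $\lambda$ | $O_\lambda(1)$ | $O_\lambda(\log n)$ | $n^{O(\lambda^{-3-\varepsilon})}$ |
| [GLLP25] | constant error rate below $1/4$ | $O(1)$ | $O(\log n)$ | $O(n\log n)$ |
| [MWR18] | semi-random | $\Theta(\lambda^{-2})$ | not determined | not efficient |
| **New** | semi-random | $O(\lambda^{-2}\log n)$ | $\tilde\Theta(\lambda^{-3})$ | $n^{O(1)}$ |
| **New** | oblivious | $O(\lambda^{-2}\log n)$ | $(\lambda^{-2}\log n)^{1+o(1)}$ | $n^{O(1)}$ |

*Table 1: Guarantees with at most one comparison per pair. The two bounds in the last row come from Theorems 3.2 and 3.4, respectively.*

### 1.2 Related Work

Braverman and Mossel [BM08, BM09] analyzed the maximum likelihood order. A loss in $1/\lambda$ when passing from average to maximum dislocation already appears in their analysis. Our lower bound shows that no estimator robust to a helpful adversary can avoid such a loss. Geissmann et al. [GLLP25] obtained optimal running time for constant error rates below $1/4$, and proved that maximum dislocation $\Omega(\log n)$ is necessary.

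The efficient algorithm of [MWR18] controls the maximum dislocation, but assumes equal error probabilities, constant $\lambda$, and sampling with replacement. Graf, Carpentier and Verzelen [GCV24] obtained the near-optimal dependence on $\lambda$ in polynomial time, under strong stochastic transitivity and Poisson sampling. Neither model allows an adaptive adversary. Makarychev, Makarychev and Vijayaraghavan [MMV13] studied semi-random feedback arc set. Moitra, Perry and Wein [MPW16] showed that a helpful adversary shifts the detection threshold of the stochastic block model.

Two earlier techniques enter our algorithm. Raychaudhury et al. [REGS26] test an item by a majority vote against a *guard set*, a window of an approximate order separated by a buffer from the position of interest. We use this test at large scales. At small scales the guards are too impure for a vote, and we use a semidefinite program instead. It is related to the programs of Liu and Moitra [LM22], which improve a coarse labeling by certifying a property of the data after a few rows and columns are discounted.

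## 2 Technical Preliminaries

Put $\gamma=2\lambda$. For a matrix $M$, write $M(R,G)=\sum_{x\in R,y\in G}M_{xy}$ and $M(x,G)=M(\{x\},G)$. The operator and nuclear norms are $\|M\|$ and $\|M\|_*$. We write $t_+=\max\{t,0\}$.

The upper bounds use only the following two properties of the noise.

**Lemma 2.1.** *Let $E$ be an $n\times n$ skew-symmetric matrix whose entries below the diagonal are independent, centered, and bounded by $2$ in absolute value. Let $\mathcal J$ be a fixed collection of at most $n^4$ subsets of $[n]$. Set $w=\lceil C_0\gamma^{-2}\ln n\rceil$ for a sufficiently large absolute constant $C_0$. With probability at least $1-n^{-4}$:*

- **(N1)** $\|E_{U\times U}\|\le\gamma\sqrt{w|U|}$ *for every $U\subseteq[n]$.*
- **(N2)** $|E(x,J)|\le\gamma\sqrt{w|J|}$ *for every $x$ and every $J\in\mathcal J$.*

*Proof.* For unit vectors $f,g$, Hoeffding's inequality gives $\Pr[f^\top Eg>t]\le e^{-t^2/16}$. If $|U|=m$, then $\|E_{U\times U}\|$ is at most twice the maximum of $f^\top Eg$ over pairs from a $1/4$-net of size $9^m$. So (N1) fails for some set of size $m$ with probability at most $(81n)^m n^{-C_0m/64}$. Sum over $m$. Property (N2) follows from Hoeffding's inequality and a union bound. ∎

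The lower bound uses the following standard coupling to construct adversaries. One should read $Z_t=1$ as "the $t$-th comparison is correct."

**Lemma 2.2.** *Let $Z_1,Z_2,\ldots\in\{\pm1\}$ be adapted to a filtration $(\mathcal F_t)$, and let $q_t=\Pr[Z_t=1\mid\mathcal F_{t-1}]$. Put $q=1/2+\lambda$. On an extended probability space there are i.i.d. signs $W_t$ with $\Pr[W_t=1]=q$, independent of $\mathcal F_0$, such that $W_t\le Z_t$ whenever $q_t\ge q$.*

*Proof.* Draw independent uniform variables $V_t\in[0,1]$. If $q_t\ge q$, let $W_t=1$ exactly when $Z_t=1$ and $V_t\le q/q_t$. Otherwise let $W_t=1$ exactly when $V_t\le q$. In both cases $\Pr[W_t=1\mid\mathcal F_{t-1},V_1,\ldots,V_{t-1}]=q$. ∎

Our semidefinite programs have polynomial size and polynomially bounded variables. The ellipsoid method solves them in polynomial time with exponentially small constraint violations. The slack in our constants absorbs these violations, so we analyze exact solutions. If a program is infeasible, the algorithm returns an arbitrary order.

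## 3 Technical Overview

To locate an item $x$, it is natural to sum its outcomes against a stretch of $D$ consecutive items. The signal in this sum is about $\lambda D$. But the stretch must itself be estimated, and about $\lambda^{-2}$ items at its ends will be wrong. If these mistakes are correlated with the outcomes of $x$, they can change the sum by $\lambda^{-2}$. This hides the signal until $D\approx\lambda^{-3}$.

The same mistakes can have correlation about $1/\sqrt k$ with the outcomes of $k$ items at once. Solving $\lambda D=\lambda^{-2}/\sqrt k$ gives $k/D=(\lambda^2D)^{-3}$. We prove that an adversary can create these correlations, and that it cannot do substantially more.

**Overview of the lower bound (Appendix A).** We construct two random orders and one matrix that a helpful adversary can produce under either order. Ordinary items lie on levels, with slightly fewer than $\lambda^{-2}$ items per level. Between the two orders, each ordinary item moves one level up or down, while a few special items move by $L$ levels.

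The direction in which an ordinary item moves is correlated with its outcomes against the special items. This correlation grows linearly with the level. As a result, the special items beat the middle levels when items are grouped by the first order, and lose to them when items are grouped by the second.

Given one order, the comparisons of an ordinary item do not reveal its direction. For any other ordinary item, one of the two directions preserves their relative order. So each comparison keeps a positive conditional bias toward the given order, and Lemma 2.2 applies.

**Theorem 3.1.** *There are absolute constants $c_0,\lambda_0>0$ with the following property. Let $\lambda\le\lambda_0$ and $v=\lfloor c_0/(\gamma^2\ln(1/\gamma))\rfloor$. Let $L$ be an integer with $1\le L\le\min\{\sqrt v,\ n/(7v)\}$. For every estimator there are an order and a semi-random adversary such that, with probability at least $1/4$, at least $n/(140L^3)$ items have dislocation at least $Lv/4$.*

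**Overview of Alg-SR (Appendix B).** For every threshold $t$, the algorithm maintains an estimate of the set of items ranked above $t$. In each round it recomputes all the estimates, using the previous ones to form guards.

A guard of size $D$ has two kinds of mistakes. Those near its ends can be correlated with the noise, and (N1) bounds the damage they cause. Those from far away are more dangerous, because the adversary can make them win or lose with certainty. If there are $s$ far mistakes, a majority vote can fail for every tested item once $s>\lambda D$. Our semidefinite test loses only $O(ws/D)$ items to them.

After $O(\log n)$ rounds, every threshold has $O(w)$ errors. Two more rounds reduce the number of errors at distance $D$, first to $O(w^2/D)$ and then to $O(w^3/D^2)$.

**Theorem 3.2.** *Let $w=\Theta(\lambda^{-2}\log n)$ be as in Lemma 2.1. There is a deterministic polynomial-time algorithm Alg-SR whose output, in the semi-random model and with probability at least $1-n^{-4}$, satisfies both of the following.*

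1. *For every $d>0$, at most $O(n(w/d)^3)$ items have dislocation greater than $d$.*
2. *The maximum dislocation is $O(w/\lambda)=O(\lambda^{-3}\log n)$.*

**Corollary 3.3.** *For $\lambda\le\lambda_0$, $n\ge\lambda^{-2}$ and $1\le p\le\infty$, the minimax value of $\mathbb E\,\mathrm{dis}_p$ in the semi-random model is*
$$\tilde\Theta\Big(\lambda^{-2}\cdot\min\{\lambda^{-1},\,n\lambda^2\}^{(1-3/p)_+}\Big).$$
*Alg-SR attains it for all $p$ simultaneously.*

**Overview of Alg-Obl (Appendix C).** Alg-SR stops at a cubic tail only because its guards may depend on the noise of the items being tested. In the oblivious model we turn each comparison into several weaker comparisons, each of which has the correct bias conditionally on the earlier ones. With a new copy in each round, the tail exponent keeps increasing.

**Theorem 3.4.** *There is a randomized polynomial-time algorithm Alg-Obl whose output, in the oblivious model and with probability at least $1-n^{-3}$, has maximum dislocation at most $w\cdot\exp(O(\sqrt{\log w}))$.*

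## 4 Conclusion

Up to logarithmic factors, a helpful adversary leaves the $\ell_p$ rates of noisy sorting unchanged for $p\le3$ and worsens them by a power of $1/\lambda$ for $p>3$. The resulting rates are attainable in polynomial time. We have not determined the exact logarithmic factors, nor whether the factor $\exp(O(\sqrt{\log w}))$ in Theorem 3.4 is needed. It also remains to extend the cubic law to sparse comparison graphs.

## References

- [BM08] M. Braverman and E. Mossel. Noisy sorting without resampling. SODA 2008.
- [BM09] M. Braverman and E. Mossel. Sorting from noisy information. arXiv:0910.1191.
- [BS95] A. Blum and J. Spencer. Coloring random and semi-random $k$-colorable graphs. J. Algorithms, 1995.
- [FK01] U. Feige and J. Kilian. Heuristics for semirandom graph problems. JCSS, 2001.
- [GCV24] M. Graf, A. Carpentier and N. Verzelen. Optimal level set estimation for non-parametric tournament and crowdsourcing problems. arXiv:2408.15356.
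- [GLLP25] B. Geissmann, S. Leucci, C.-H. Liu and P. Penna. An optimal sorting algorithm for persistent random comparison faults. arXiv:2508.19785.
- [JMNR19] M. Joseph, J. Mao, S. Neel and A. Roth. The role of interactivity in local differential privacy. FOCS 2019.
- [LM22] A. Liu and A. Moitra. Minimax rates for robust community detection. FOCS 2022.
- [MMV13] K. Makarychev, Y. Makarychev and A. Vijayaraghavan. Sorting noisy data with partial information. ITCS 2013.
- [MPW16] A. Moitra, W. Perry and A. Wein. How robust are reconstruction thresholds for community detection? STOC 2016.
- [MWR18] C. Mao, J. Weed and P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. ALT 2018.
- [REGS26] R. Raychaudhury, A. Esmailpour, S. Galhotra and S. Sintos. Metric $k$-clustering using only weak comparison oracles. arXiv:2601.19333.

## A Lower Bound for the Semi-Random Model

We choose $c_0$ sufficiently small, and then $\lambda_0$ sufficiently small. Set
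$$k=\lfloor v/L^2\rfloor,\qquad N=(L+5)v,\qquad \alpha=8\gamma L,\qquad B=\frac1{2\alpha},\qquad \theta=13\gamma .$$
Then $1\le k\le v$, $N\le\gamma^{-3}$ and $\theta\le1/2$. Writing $\Lambda=1/(\gamma^2v)$, we also have
$$\Lambda\ge\frac{\ln(1/\gamma)}{c_0},\qquad \frac{B^2}{k}\ge\frac{\Lambda}{256}\ge36,\qquad 4v\theta^2=\frac{676}{\Lambda}\le\frac14. \tag{1}$$

### A.1 The gadget

The gadget has $N$ *ordinary* items, indexed $1,\ldots,N$, and $k$ *special* items.

**1. Positions.** Define $e_j=1$ for $-1\le j\le L+1$, and $e_{-1-i}=e_{L+1+i}=2^{-i}$ for $i\ge1$. Thus $\sum_{j\in\mathbb Z}e_j=L+5$.

Each ordinary item $y$ independently draws an integer $j$ with probability $e_j/(L+5)$, a fair direction (up or down), and a uniform $\zeta\in[0,1)$. Its two positions are
$$(u^0_y,u^1_y)=\begin{cases}(j+\zeta,\ j+1+\zeta)&\text{if up},\\(j+1+\zeta,\ j+\zeta)&\text{if down}.\end{cases}$$
Both positions have the same distribution. Its density is at most $1/(L+5)$, with equality on $[1,L+1)$.

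**2. Orders.** For $b\in\{0,1\}$, the order $\pi^b$ sorts the ordinary items by $u^b$. The special items form a block with a fixed internal order. The block is at position $L+1$ in $\pi^0$ and at position $1$ in $\pi^1$. Other ties have probability zero.

**3. Comparisons with special items.** Give each ordinary item the tilt
$$m_y=\begin{cases}\alpha&j<0,\\ 4\gamma j&0\le j\le L,\text{ up},\\ -4\gamma j&0\le j\le L,\text{ down},\\ -\alpha&j>L.\end{cases}$$
For $\xi\in\{\pm1\}^k$, let $S(\xi)$ be $\sum_x\xi_x$ clipped to $[-B,B]$. The vector $\xi^y=(Y_{xy})_{x\text{ special}}$ takes the value $\xi$ with probability
$$2^{-k}\big(1+m_yS(\xi)\big).$$
This is a distribution, since $S$ is odd and $|m_yS|\le1/2$. Comparisons between two special items are correct.

**4. Comparisons between ordinary items.** For indices $y'<y$, the sign $Y_{yy'}$ has mean
$$\frac\theta2\Big(\operatorname{sgn}(u^0_y-u^0_{y'})+\operatorname{sgn}(u^1_y-u^1_{y'})\Big).$$

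Given all positions, the vectors in Step 3 and the signs in Step 4 are independent.

### A.2 Analysis

For $b\in\{0,1\}$, define the *$b$-exposure* of the gadget as follows. First reveal all positions $u^b$, and hence $\pi^b$. Then, for $y=1,\ldots,N$ in turn, reveal:

1. the coordinates of $\xi^y$, one at a time;
2. the signs $Y_{y1},\ldots,Y_{y,y-1}$, one at a time;
3. the position $u^{1-b}_y$.

While the comparisons of $y$ are being revealed, there are two hypotheses for its hidden position, namely $u_y^{1-b}=u_y^b+1$ and $u_y^{1-b}=u_y^b-1$.

Let $\mathcal E$ be the event that all of the following hold.

- **(E1)** Every prefix sum of every $\xi^y$ has absolute value at most $B/2$.
- **(E2)** For both $b$ and every $y$, every prefix of $(Y_{y1},\ldots,Y_{y,y-1})$ has log-likelihood ratio between the two hypotheses at most $1/2$ in absolute value.
- **(E3)** The ranks of each special item in $\pi^0$ and $\pi^1$ differ by at least $Lv/2$.

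**Lemma A.1.** $\Pr[\mathcal E]\ge4/5$.

*Proof.* The law of $\xi^y$ is at most $3/2$ times the uniform law. By Hoeffding's inequality, (E1) fails with probability at most $3Nk\exp(-B^2/(8k))$.

For (E2), fix $b$ and $y$. The two hypotheses give different laws to $Y_{yy'}$ only when $u^{1-b}_{y'}\in(u_y^b-1,u_y^b+1)$. Given $u_y^b$, the number of such $y'$ is binomial with mean at most $2v$. It exceeds $4v$ with probability at most $e^{-2v/3}$.

Condition on all positions, and suppose this number is at most $4v$. For each such $y'$, one hypothesis gives mean $0$ and the other gives mean $\pm\theta$. The increments of the log-likelihood ratio are independent and bounded by $2\theta$ in absolute value. The expectation of each is, up to sign, a Kullback–Leibler divergence between these two laws, and so is at most $\theta^2$ in absolute value.

By (1), the expectation of any prefix sum is at most $1/4$ in absolute value. By Hoeffding's inequality, a deviation greater than $1/4$ has probability at most $2\exp(-1/(512v\theta^2))$. Hence (E2) fails with probability at most
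$$2Ne^{-2v/3}+4N^2\exp\big(-1/(512v\theta^2)\big).$$

The rank difference in (E3) equals $\sum_y(\mathbf 1[u^0_y<L+1]-\mathbf 1[u^1_y<1])$. The summands are independent, lie in $\{0,1\}$, and have mean $L/(L+5)$. The sum has mean $Lv$, so (E3) fails with probability at most $e^{-Lv/8}$.

By (1), the total failure probability is at most $O(\gamma^{-6})\big(e^{-\Omega(\Lambda)}+e^{-\Omega(v)}\big)$. This is at most $1/5$ for our choice of constants. ∎

**Lemma A.2.** *Fix $b$. On $\mathcal E$, every comparison in the $b$-exposure has conditional probability at least $1/2+\lambda$ of agreeing with $\pi^b$, given everything revealed before it.*

*Proof.* We must show that each conditional mean has the correct sign and magnitude at least $\gamma$. Fix $y$. Given $u_y^b$, everything revealed before the turn of $y$ is independent of $(u_y^{1-b},\xi^y)$.

*Comparisons with special items.* Let $i=\lfloor u_y^b\rfloor$. If $b=0$, the item drew $(i,\text{up})$ or $(i-1,\text{down})$. If $b=1$, it drew $(i-1,\text{up})$ or $(i,\text{down})$. The two options have probabilities proportional to their weights $e_j$.

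The law of $\xi^y$ is linear in the tilt. Its conditional law is therefore $2^{-k}(1+\mu S(\xi))$, where $\mu$ is the average tilt:

| | $i\le-1$ | $i=0$ | $1\le i\le L$ | $i=L+1$ | $i\ge L+2$ |
|---|---|---|---|---|---|
| $b=0$ | $\alpha$ | $4\gamma L$ | $2\gamma$ | $-6\gamma L$ | $-\alpha$ |
| $b=1$ | $\alpha$ | $4\gamma L$ | $-2\gamma$ | $-2\gamma L$ | $-\alpha$ |

In every case $2\gamma\le|\mu|\le\alpha$. Moreover, $\mu>0$ exactly when the special items are above $y$ in $\pi^b$.

Suppose the revealed coordinates of $\xi^y$ have sum $h$, with $|h|\le B/2$. Let $\mathbb E_0$ average over uniform values of the unrevealed coordinates. The next coordinate $\xi_x$ has conditional mean
$$\frac{\mu\,\mathbb E_0[\xi_xS]}{1+\mu\,\mathbb E_0[S]}.$$
Let $R$ be the sum of the coordinates after $\xi_x$. Given $R$, the average of $\xi_xS$ over $\xi_x$ is nonnegative, and it equals $1$ if $|h+R|\le B-1$.

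By (1), $B/2-1\ge2\sqrt k$. Chebyshev's inequality then gives $\mathbb E_0[\xi_xS]\ge3/4$. The denominator lies in $[1/2,3/2]$. So the conditional mean has the sign of $\mu$ and magnitude at least $|\mu|/2\ge\gamma$.

*Comparisons with ordinary items.* Adjacent weights $e_j$ differ by a factor of at most $2$. Revealing $\xi^y$ changes the odds between the two hypotheses by a factor of at most $3$. By (E2), the revealed signs $Y_{yy'}$ change them by a further factor of at most $e^{1/2}<2$. Each hypothesis therefore has posterior probability at least $1/13$.

Suppose the next comparison is with $y'$, and $u^b_y>u^b_{y'}$. Under the hypothesis $u^{1-b}_y=u^b_y+1$,
$$u^{1-b}_y>u^b_{y'}+1\ge u^{1-b}_{y'},$$
so $Y_{yy'}$ has mean $\theta$. Under the other hypothesis its mean is $0$ or $\theta$. Its conditional mean is thus at least $\theta/13=\gamma$. The case $u^b_y<u^b_{y'}$ is symmetric. ∎

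**Proof of Theorem 3.1.** Apply Lemma 2.2 to the $b$-exposure, where $Z_t$ records whether the $t$-th comparison agrees with $\pi^b$. Comparisons between special items are appended with $q_t=1$. Given $\pi^b$, the signs $W_t$ have exactly the law of the initial outcomes in the semi-random model.

Let $Y^b$ be the matrix whose correctness signs are $\max\{W_t,Z_t\}$. It is obtained from the initial outcomes by corrections alone. By Lemma A.2,
$$Y^0=Y^1=Y\quad\text{on }\mathcal E.$$

Since $N+k\le7Lv\le n$, we can form $g=\lfloor n/(N+k)\rfloor\ge n/(14Lv)$ independent gadgets. Assign them fixed consecutive blocks of ranks, and put the remaining items on top in a fixed order. For each gadget draw an independent fair bit $b$, and use the order $\pi^b$ and the outcomes $Y^b$. Correct all comparisons that do not lie within a gadget.

This defines a joint law of the order, the initial outcomes and the final outcomes. An adversary realizes it by sampling the final outcomes conditionally on the other two.

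Call a special item *lost* if its dislocation is at least $Lv/4$. Fix a gadget, and condition on all randomness except its bit $b$, including that of the estimator. If its event $\mathcal E$ holds, both values of $b$ produce the same input. By (E3), each of its special items is then lost for at least one value of $b$. So every special item is lost with probability at least $2/5$.

The fraction of special items that are lost lies in $[0,1]$ and has mean at least $2/5$. It is therefore at least $1/5$ with probability at least $1/4$. Since $k\ge v/(2L^2)$, we have $gk/5\ge n/(140L^3)$. Averaging over the order gives a fixed order with the same guarantee. ∎

## B Algorithm for the Semi-Random Model

We may assume $w\le n$, since otherwise Theorem 3.2 is trivial. In the analysis we name each item by its true rank.

Let $E$ be the matrix of initial outcomes minus its expectation. Whatever the adversary does,
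$$Y_{xy}\ge\gamma+E_{xy}\quad(x>y),\qquad\qquad Y_{xy}\le-\gamma+E_{xy}\quad(x<y). \tag{2}$$

To avoid boundary cases, we add dummy items with known ranks in $\mathbb Z\setminus[n]$. For pairs involving a dummy, set $Y_{xy}=\operatorname{sgn}(x-y)$ and $E_{xy}=0$. Only $O(n)$ dummies are ever examined.

We condition on the event of Lemma 2.1, with $\mathcal J$ the set of intervals. Then (2), (N1) and (N2) hold for the padded instance as well. The rest of the argument is deterministic.

**Families of cuts.** Let $T_t=\{x\in\mathbb Z:x>t\}$. A *family* is a sequence of sets $(A_t)_{t\in\mathbb Z}$, where $A_t$ estimates $T_t$. The sets need not be nested. We always classify dummies correctly, and we set $A_t=T_t$ unless $0<t<n$.

An *error* at $t$ is an item of $A_t\triangle T_t$. An item $x$ is *$D$-far* from $t$ if $x>t+D$ or $x\le t-D$. For integers $K\ge1$ and $a\ge0$, a family has *type $(K,a)$* if, at every $t$:

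- there are at most $K$ errors;
- for every integer $D\ge K$, at most $K(K/D)^a$ of the errors are $D$-far.

Every family has type $(n,0)$.

### B.1 Subroutines

**Cut$(U,k)$.** The input is a set $U$ of $m$ items and an integer $0\le k\le m$. Find $z\in\mathbb R^U$, a symmetric matrix $X$ and a matrix $F$ such that, for all $x,y\in U$,
$$X\succeq zz^\top,\qquad X_{xx}=z_x,\qquad \sum_xz_x=k,\qquad X(x,U)=kz_x,$$
$$Z_{xy}:=z_x-X_{xy}\ge0,\qquad Z_{xy}Y_{xy}\ge F_{xy},\qquad \|F\|\le\gamma\sqrt{wm}.$$
Return $\{x:z_x\ge1/2\}$.

**Split$(U,\ell,D)$.** This subroutine uses a family of type $(K,a)$ with $K\ge w$. Its input consists of integers $\ell$ and $D\ge10^4K$, and a set $U\subseteq[n]$ with $|U|\le28D$. It forms the guards
$$G^-=A_{\ell-2D}\setminus A_{\ell-D},\qquad G^+=A_{\ell+D}\setminus A_{\ell+2D}.$$

*Case $D\ge4K/\gamma$.* Return $\{x\in U:Y(x,G^-)>0\}$.

*Case $D<4K/\gamma$.* Set
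$$s=K(K/D)^a,\qquad \tau=6\gamma\sqrt{wD},\qquad \kappa=32\gamma wK^2/D.$$
Say that $z\in[0,1]^U$ is *certified* for $(G,Y)$ if there are matrices $Q,F\in\mathbb R^{U\times G}$ satisfying the following conditions.

- **(C1)** $0\le Q_{xy}\le z_x$ and $Q(x,G)\le s$ for all $x,y$.
- **(C2)** $\begin{pmatrix}P&Q\\Q^\top&P'\end{pmatrix}\succeq0$ for some $P,P'$ with all $P_{xx}\le1$ and $\operatorname{tr}P'\le s$.
- **(C3)** $(z_x-Q_{xy})Y_{xy}\ge F_{xy}$ for all $x,y$.
- **(C4)** $\|F\|\le\tau$.
- **(C5)** $\sum_{x\in U}\big(|F(x,G)|-\gamma D/16\big)_+\le\kappa$.

Here $Q$ discounts a few members of the guard, and $F$ stands for the noise. These conditions are jointly semidefinite-representable in $z$ and the auxiliary matrices.

Find $z$ such that $z$ is certified for $(G^-,Y)$ and $\mathbf 1-z$ is certified for $(G^+,-Y)$. Return $\{x:z_x\ge1/2\}$.

### B.2 Alg-SR

**One round.** The input is a family of type $(K,a)$ with $K\ge w$. Let $D_j=2^j\cdot10^4K$, and let $J\ge0$ be the least integer with $D_J\ge n$. For each $0<t<n$, compute a new set $A'_t$ as follows. All guards come from the input family.

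1. *Initialize.* Set $U=[n]$.
2. *Narrow the window.* For $D=D_J,\ldots,D_0$, compute
$$H^+=\text{Split}(U,t+3D,D),\qquad H^-=\text{Split}(U,t-3D,D).$$
Accept the items of $H^+$ and reject those of $U\setminus(H^+\cup H^-)$. Replace $U$ by $H^-\setminus H^+$.
3. *Finish.* Let $k$ be $n-t$ minus the number of accepted items, clipped to $[0,|U|]$. Accept the items of $\text{Cut}(U,k)$. The non-dummy members of $A'_t$ are the accepted items.

**Schedule.** Let $C$ be the constant of Lemma B.4. Begin with any family and $K=n$.

- *Phase 1.* While $K>16C^4w$, run a round with parameters $(K,0)$ and replace $K$ by $\lceil K/2\rceil$.
- *Phase 2.* Run a round with parameters $(K,0)$, and then a round with parameters $(CK,1)$.

**Final output.** Sort the items by the score $\hat r(x)=1+|\{0<t<n:x\in A_t\}|$, computed from the last family.

### B.3 Analysis

#### B.3.1 Per-round guarantees

**Lemma B.1.** *The program in Cut$(U,k)$ is feasible. Its output differs from the set $T$ of the $k$ highest items of $U$ in at most $7m^{3/4}w^{1/4}$ items.*

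*Proof.* Let $S=U\setminus T$ and $\tau_0=\gamma\sqrt{wm}$. Take $z=\mathbf 1_T$ and $X=zz^\top$, and let $F$ equal $E$ on $T\times S$ and zero elsewhere. This is feasible by (2) and (N1).

Now consider any feasible point. From $z_x=X_{xx}\ge z_x^2$ we get $z\in[0,1]^U$. Put $\rho=\sum_{x\in S}z_x$. Then
$$Z(S,T)=k\rho-X(S,T)=X(S,S)\ge\rho^2 .$$
Also $\|Z\|_*\le\|z\mathbf 1^\top\|_*+\operatorname{tr}X\le2m$. Summing the entrywise constraints over $S\times T$, and using (2) and (N1), gives
$$-\tau_0m\le F(S,T)\le\sum_{x\in S,\,y\in T}Z_{xy}Y_{xy}\le-\gamma\rho^2+2m\tau_0 .$$
Thus $\rho^2\le3m\sqrt{wm}$. Since $\sum_xz_x=k$, we have $\|z-\mathbf 1_T\|_1=2\rho$. Rounding therefore misclassifies at most $4\rho$ items. ∎

The next lemma bounds the effect of a guard that depends on the noise. It is the source of the cubic law in the upper bound.

**Lemma B.2.** *Let $w\le K\le D/10^4$. Let $I$ be an interval of $D$ ranks, and let $G'$ be any set with $|G'\triangle I|\le2K$. For every set $R$ of $r$ items,*
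$$\sum_{x\in R}|E(x,G')|\le\frac{\gamma rD}{16}+\kappa .$$

*Proof.* Write $\mathbf 1_{G'}=\mathbf 1_I+h$, where $h$ has at most $2K$ nonzero entries, each $\pm1$. Apply (N2) to $I$ and (N1) to $R\cup\operatorname{supp}h$. By Cauchy–Schwarz, the sum is at most
$$\gamma r\sqrt{wD}+\gamma\sqrt{w(r+2K)}\sqrt{2Kr}\ \le\ \gamma r\big(\sqrt{wD}+\sqrt{2wK}\big)+2\gamma K\sqrt{wr}.$$
The assumptions give $\sqrt{wD}+\sqrt{2wK}\le D/32$. The AM–GM inequality gives $2K\sqrt{wr}\le rD/32+32wK^2/D$. ∎

Define
$$\beta(D)=\begin{cases}10^4\,w\big((K/D)^{a+1}+(K/D)^2\big)&D<4K/\gamma,\\0&D\ge4K/\gamma.\end{cases}$$

**Lemma B.3.** *Split$(U,\ell,D)$ returns a set $H$ that contains at most $\beta(D)$ items $x\le\ell-3D$ and omits at most $\beta(D)$ items $x\in U$ with $x>\ell+3D$.*

*Proof.* Write $G=G^-$ and $I=(\ell-2D,\ell-D]$. Then $|G\triangle I|\le2K$.

*Majority case.* Suppose $D\ge4K/\gamma$. If $x$ is above $I$, then (2) and (N2) give
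$$Y(x,G)\ge Y(x,I)-2K\ge\gamma D-\gamma\sqrt{wD}-2K>0.$$
Likewise, $Y(x,G)<0$ if $x$ is below $I$. This proves the claim in this case.

In the other case, define
$$O_{\rm hi}=\{y\in G:y>\ell\},\qquad O_{\rm lo}=\{y\in G:y\le\ell-3D\}.$$
These consist of $D$-far errors at $\ell-D$ and at $\ell-2D$, respectively, so each has at most $s$ items. Both are disjoint from $I$. Hence Lemma B.2 applies to $G\setminus O_{\rm hi}$ and to $G\setminus O_{\rm lo}$. Since $|U\cup G|\le30D$, property (N1) gives $\|E_{U\times G}\|\le\tau$.

*Feasibility.* Take $z=\mathbf 1_{U\cap T_\ell}$ and
$$Q=z\mathbf 1_{O_{\rm hi}}^\top,\qquad F_{xy}=z_x\,\mathbf 1[y\notin O_{\rm hi}]\,E_{xy}.$$
Condition (C1) is immediate, and (C2) holds with the outer product of the vector $(z,\mathbf 1_{O_{\rm hi}})$ with itself. Both sides of (C3) vanish unless $x>\ell\ge y$, and in that case (2) applies. Condition (C4) holds because $F$ is a submatrix of $E_{U\times G}$ padded with zeros. For (C5), apply Lemma B.2 to the rows whose summand is positive.

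Reversing the order shows in the same way that $\mathbf 1-z$ is certified for $(G^+,-Y)$.

*Accuracy.* Let $z$ be any vector certified for $(G,Y)$. Set
$$R=\{x\in U:x\le\ell-3D,\ z_x\ge1/2\},\qquad r=|R|,\qquad G'=G\setminus O_{\rm lo}.$$
We sum (C3) over $R\times G'$. Every pair in this set has $x<y$.

By (C1), the coefficients $z_x-Q_{xy}$ are nonnegative. In each row their sum over $G'$ is at least $(D-2K)/2-s\ge3D/8$.

By (C2), there are vectors with $Q_{xy}=\langle f_x,g_y\rangle$, $\|f_x\|\le1$ and $\sum_y\|g_y\|^2\le s$. Hence $\big|\sum_{R\times G'}Q_{xy}E_{xy}\big|\le\tau\sqrt{rs}$. Together with (2) and Lemma B.2, this gives
$$\sum_{R\times G'}(z_x-Q_{xy})Y_{xy}\le-\frac{3\gamma rD}{8}+\frac{\gamma rD}{16}+\kappa+\tau\sqrt{rs}.$$
On the other side, (C4) and (C5) give
$$F(R,G')=F(R,G)-F(R,O_{\rm lo})\ge-\frac{\gamma rD}{16}-\kappa-\tau\sqrt{rs}.$$
Therefore $\gamma rD/4\le2\kappa+2\tau\sqrt{rs}$. One of the two terms on the right is at least $\gamma rD/8$, so
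$$r\le\max\Big\{\frac{16\kappa}{\gamma D},\ \frac{256\tau^2s}{\gamma^2D^2}\Big\}=\max\Big\{\frac{512\,wK^2}{D^2},\ \frac{9216\,ws}{D}\Big\}\le\beta(D). \tag{3}$$
The same argument, applied to $\mathbf 1-z$ and $G^+$, bounds the number of omitted items. ∎

**Lemma B.4.** *There is an absolute integer constant $C$ with the following property. If the input to a round has type $(K,a)$, with $K\ge w$ and $a\in\{0,1\}$, then the output family:*

1. *has at most $CK^{3/4}w^{1/4}$ errors at every threshold;*
2. *has type $(CK,a+1)$;*
3. *has no $\lceil CK/\gamma\rceil$-far errors.*

*Proof.* Fix $t$, and note that $\beta(D_j)\le2w\cdot2^{-j}$. By Lemma B.3, the step at scale $D$:

- accepts at most $\beta(D)$ items $x\le t$;
- rejects at most $\beta(D)$ items $x>t$;
- leaves in $U$ at most $2\beta(D)$ items that are $6D$-far from $t$.

After this step, $|U|\le12D+2\beta(D)\le28(D/2)$. The size requirement of Split holds initially because $D_J\ge n$, and so it holds at every scale.

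*Part 1.* Step 2 makes at most $2\sum_j\beta(D_j)\le8w$ wrong decisions. Hence the integer $k$ in Step 3 is within $8w$ of $|U\cap T_t|$. The top $k$ items of $U$ thus differ from $U\cap T_t$ in at most $8w$ items. By Lemma B.1, the total number of errors is at most
$$16w+7(14D_0)^{3/4}w^{1/4}\le CK^{3/4}w^{1/4}.$$

*Part 2.* A $6D_j$-far error was either decided wrongly at a scale at least $D_j$, or remained in $U$ after scale $D_j$. The number of such errors is at most
$$4\sum_{i\ge j}\beta(D_i). \tag{4}$$
This also holds for $j>J$, since no error is $n$-far.

Take $C\ge16\cdot10^4$ and an integer $D\ge CK$. Choose the largest $j$ with $6D_j\le D$, so that $D_j>D/12$. Since $a\le1$, we have $\beta(D_i)\le2\cdot10^4w(K/D_i)^{a+1}$. So (4) is at most
$$16\cdot10^4\,w\,(12K/D)^{a+1}\le CK\,(CK/D)^{a+1}.$$
The total number of errors is at most $CK$ by Part 1.

*Part 3.* The least $D_j$ that is at least $4K/\gamma$ is at most $10^4K/\gamma$. For this $j$, the sum (4) is zero. ∎

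#### B.3.2 Putting everything together

**Lemma B.5.** *Suppose a family has at most $M$ errors that are $D$-far at each threshold, where $D\ge1$ is an integer. Let $\sigma$ sort the items by $\hat r$. Then at most $2nM/D$ items have dislocation greater than $6D$.*

*Proof.* The quantity $|\hat r(x)-x|$ is at most the number of thresholds at which $x$ is an error. There are only $2D$ thresholds from which $x$ is not $D$-far. With $\phi(u)=(|u|-2D)_+$, it follows that
$$\sum_x\phi(\hat r(x)-x)\le nM.$$
Since $\phi$ is convex, the sorted matching of scores to ranks minimizes this sum over all rankings. Thus $\sum_x\phi(\hat r(x)-\sigma(x))\le nM$ as well. An item with $|\sigma(x)-x|>6D$ contributes more than $D$ to one of the two sums. ∎

**Proof of Theorem 3.2.** If $K>16C^4w$, then $CK^{3/4}w^{1/4}\le K/2$. By Lemma B.4, Phase 1 therefore maintains a family of type $(K,0)$, and it ends with $w\le K\le16C^4w$.

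Phase 2 produces a family of type $(K',2)$ with $K'=C^2K=O(w)$. This family has no $\lceil K'/\gamma\rceil$-far errors.

For an integer $D\ge K'$, apply Lemma B.5 with $M=K'^3/D^2$. At most $2n(K'/D)^3$ items have dislocation greater than $6D$. This proves the first claim for $d\ge6K'$, and for smaller $d$ it is trivial. Taking $D=\lceil K'/\gamma\rceil$ and $M=0$ proves the second claim.

There are $O(\log n)$ rounds. Each solves $O(n\log n)$ semidefinite programs with matrices of dimension $O(n)$, so the running time is polynomial. ∎

**Proof of Corollary 3.3.** Summing the tail bound of Theorem 3.2 over dyadic scales gives $\mathrm{dis}_3=O(w\log^{1/3}n)$. This also bounds $\mathrm{dis}_p$ for $p\le3$. For $p\ge3$, use
$$\mathrm{dis}_p\le\mathrm{dis}_3^{3/p}\,\mathrm{dis}_\infty^{1-3/p},\qquad \mathrm{dis}_\infty=O(\min\{n,w/\lambda\}).$$
The failure event adds at most $n^{-3}$ to the expectation.

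Conversely, Theorem 3.1 gives $\mathbb E\,\mathrm{dis}_p=\Omega(vL^{1-3/p})$ for every admissible $L$. Here $v=\tilde\Theta(\lambda^{-2})$ and $7v\le\lambda^{-2}\le n$. Take $L=1$ for $p\le3$, and $L=\lfloor\min\{\sqrt v,n/(7v)\}\rfloor$ for $p>3$. ∎

## C Algorithm for the Oblivious Model

### C.1 Reusing a comparison

The next lemma releases a comparison in small installments. Each installment is reweighted to cancel what the earlier ones revealed. Likelihood reweighting of a related kind is used in local differential privacy [JMNR19].

**Lemma C.1.** *Given one sign $\xi$ with unknown mean $\mu$ and an integer $T\ge1$, one can generate signs $S_1,\ldots,S_T$ such that*
$$\mathbb E[S_i\mid S_1,\ldots,S_{i-1}]=c_i\mu,$$
*where $c_i$ may depend on $\mu$ and the history but always satisfies $c_i\ge1/(16T)$.*

*Proof.* Put $\rho=1/(2T)$. Before step $i$, let $\mathcal L(y)$ be the probability of the observed history given $\xi=y$. The algorithm can maintain both values without knowing $\mu$. Let $\mathcal L_{\min}$ and $\mathcal L_{\max}$ be the smaller and the larger.

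Draw $S_i$ with mean $\rho\,\xi\,\mathcal L_{\min}/\mathcal L(\xi)$. By Bayes' rule,
$$\mathbb E[S_i\mid S_1,\ldots,S_{i-1}]=\frac{\rho\,\mu\,\mathcal L_{\min}}{\sum_y\Pr[\xi=y]\,\mathcal L(y)}.$$
Every step uses a mean of magnitude at most $\rho$. Hence
$$\frac{\mathcal L_{\max}}{\mathcal L_{\min}}\le\Big(\frac{1+\rho}{1-\rho}\Big)^T\le e^2<8,$$
and $c_i\ge\rho/8$. ∎

### C.2 Alg-Obl

Let $a^*=\lceil\sqrt{\ln w}\rceil$ and $T=a^*+1$. Put $\gamma'=\gamma/(16T)$, and let $w'=O(T^2w)$ be the corresponding parameter of Lemma 2.1. All subroutines below use $(\gamma',w')$ in place of $(\gamma,w)$.

If $C^{a^*}w'>n$, the bound of Theorem 3.4 is trivial and we return any order. Otherwise, proceed as follows.

1. *Copy.* Apply Lemma C.1 independently to every pair, obtaining skew-symmetric matrices $Y^{(0)},\ldots,Y^{(a^*)}$.
2. *Initialize.* Run Phase 1 of Alg-SR on $Y^{(0)}$. Let $K_0=O(w')$ be the final value of $K$.
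3. *Refine.* For $a=0,\ldots,a^*-1$, run one round on $Y^{(a+1)}$ with parameters $(C^aK_0,a)$, setting $\kappa=0$ in Split.
4. *Output.* Sort the items by $\hat r$.

### C.3 Analysis

**Proof of Theorem 3.4.** Condition on the copies before $Y^{(i)}$. Different pairs are independent in the oblivious model and are copied independently. So the entries of $Y^{(i)}$ below the diagonal remain independent. By Lemma C.1, their means have the correct sign and magnitude at least $\gamma'$.

Let $E$ be $Y^{(i)}$ minus its conditional mean. Then (2) holds with $\gamma'$, and Lemma 2.1 applies. In particular, Step 2 produces a family of type $(K_0,0)$ with probability at least $1-n^{-4}$.

In a round of Step 3, the guards depend only on earlier copies. So do the sets $G\setminus O_{\rm hi}$ and $G\setminus O_{\rm lo}$ in the proof of Lemma B.3, and their counterparts for $G^+$. There are $O(n\log n)$ such sets. Include their non-dummy parts in $\mathcal J$, along with the intervals.

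For each such set $G'$, we have $|G'|\le2D$. Property (N2) then gives, for every $x$,
$$|E(x,G')|\le\gamma'\sqrt{2w'D}\le\gamma'D/16.$$
Thus the conclusion of Lemma B.2 holds with $\kappa=0$ wherever it is used.

The first term in (3) now vanishes. Lemma B.3 therefore holds with $\beta(D)\le10^4w'(K/D)^{a+1}$ for every $a$. The restriction $a\le1$ in Lemma B.4 served only to absorb that term. Its proof now shows, with the same constant $C$, that a round turns type $(K,a)$ into type $(CK,a+1)$ for every $a$.

With probability at least $1-Tn^{-4}\ge1-n^{-3}$, the last family has type $(K,a^*)$, where $K=C^{a^*}K_0$. For $D=\lfloor K^{1+1/a^*}\rfloor+1$ we have $K(K/D)^{a^*}<1$, so there are no $D$-far errors. By Lemma B.5, the maximum dislocation is at most
$$6D=O\big(C^{a^*+1}K_0^{1+1/a^*}\big)=w\cdot\exp\big(O(\sqrt{\log w})\big).$$
The running time is polynomial, as for Alg-SR. ∎
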